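# On Random Search and Irrational Weibull Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random search for the minimum of an infinitely differentiable function of $d$ variables. We assume that the low sublevel sets are compact and that the sampling density is continuous and positive at the minimum points, but nothing about the Hessian matrix.

We determine, in every dimension, exactly which irrational numbers occur as the shape of a Weibull limit of the outcomes. For $d\ge5$ they are those in $(0,d/2-5/4)$. For $d=4$ they are those in $(0,3/8)\cup(1/2,3/4)$, and for $d\le3$ there are none. The proof matches explicit examples with a lower bound for the shape in terms of Taylor series. The gap in dimension four rests on a stability theorem for integrals of $Q^{-\lambda}$, where $Q$ is a nonnegative polynomial in three variables and $3/8<\lambda<1/2$.

**Keywords:** random search, extreme values, Weibull shape, sublevel sets, flat functions

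**AMS 2020 Subject Classification:** 60G70, 90C26, 26E10, 14P10

## 1. Introduction

Random search evaluates an objective function $g:\mathbb R^d\to\mathbb R$ at i.i.d. points $X_1,\dots,X_n$ and returns the outcome $Y_n=\min_{j\le n}g(X_j)$. Hüsler *et al.* (2003) proposed to assess an optimizer by the shape $\lambda>0$ of the Weibull distribution
$$1-\exp(-x^\lambda),\qquad x>0,$$
which approximates its normalized outcomes. In their notation the shape parameter is $\alpha=-\lambda$. For random search they proved that $\lambda=d/2$ at a unique minimum with nonsingular Hessian, and they found $\lambda=1/2$ in two degenerate planar examples. We ask how much control over the shape remains when $g$ is smooth and the condition on the Hessian is dropped.

Let $A_u=\{x:g(x)\le g_{\min}+u\}$, and let $|A_u|$ be its volume. Our standing assumption is the following.

**(A)** The function $g$ is $C^\infty$ and attains its minimum, $A_u$ is compact for some $u>0$, and $X_1$ has a continuous density which is positive at the minimum points.

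We say that $g$ *has shape* $\lambda$ if $Y_n$, linearly normalized, converges in distribution to the Weibull law above. By Gnedenko's theorem (see Leadbetter *et al.*, 1983), this holds if and only if $P\{X_1\in A_u\}$ is regularly varying at $0$ with index $\lambda$. Under (A), this probability is comparable to $|A_u|$ for small $u$.

Work on random search usually assumes power growth of $g$ at the minimum, see de Haan (1981), Zhigljavsky and Žilinskas (2008) and, for noisy values, Chia and Glynn (2013) and Zhou and Spall (2026). More general results come from singularity theory. For analytic $g$, resolution of singularities gives $|A_u|\sim Cu^\lambda|\log u|^k$ with $\lambda$ rational (Arnold *et al.*, 1988; Watanabe, 2009). For smooth functions of two variables the exponent is given by a Newton polygon (Greenblatt, 2006; see also Ikromov and Müller, 2011). Results for smooth functions of more variables, such as those of Kamimoto and Nose (2016), need nondegeneracy conditions. The obstacle is that $g$ may contain flat terms, which its Taylor series does not show.

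We find the exact range in which flat terms produce irrational shapes. Put
$$
I_d=\begin{cases}\emptyset,& d\le3,\\ (0,\tfrac38)\cup(\tfrac12,\tfrac34),& d=4,\\ (0,\tfrac d2-\tfrac54),& d\ge5.\end{cases}
$$
Our main result, Theorem 3, states that under (A) **every number in $I_d$ is a shape in dimension $d$, and every shape outside $I_d$ is rational.** It does not say that every smooth function has a shape, which is false by Example 3.

The examples adapt the counterexample of Varchenko (1976) to the semicontinuity of the volume exponent, with a flat function in place of his parameter. For the converse we show that flat terms in $d$ variables can act only through such an instability in $d-1$ variables. Karpushkin (1986) proved stability in two variables. Phong *et al.* (1999) proved it in three variables for exponents below $2/N$, where $N$ is the order of the zero. The gap in $I_4$ requires exponents in $(3/8,1/2)$ at zeros of order six, beyond that range. There we use nonnegativity, without which stability fails.

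Section 2 contains the examples. Section 3 contains the lower bound and the classification, and Section 4 proves the stability theorem in three variables. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constant factors.

## 2. Examples Using Random Search

All functions in this section have a unique minimum point. Hence $P\{X_1\in A_u\}$ is asymptotically proportional to $|A_u|$, and it suffices to compute the volume.

### 2.1. Intervals of Shapes

**EXAMPLE 1** Let $m\ge3$ and $k\ge1$ be integers, and let $\gamma>2k$. For $x\in\mathbb R^m$ and $t\in\mathbb R$ put $\tau=t^{-2}$ and
$$g(x,t)=(|x|^2-e^{-\tau})^{2k}+e^{-\gamma\tau},\tag{1}$$
where the exponentials are $0$ at $t=0$. This function is smooth, its low sublevel sets are compact, and it vanishes only at the origin. Its Taylor series there is $|x|^{4k}$ for every $\gamma$.

Let $\eta=u^{1/(2k)}$ and $\tau_u=\gamma^{-1}\log(1/u)$. The section of $A_u$ at $t\neq0$ is nonempty exactly when $\tau=\tau_u+r$ with $r\ge0$. It is then the shell $\big||x|^2-e^{-\tau}\big|\le h$, where $h=\eta(1-e^{-\gamma r})^{1/(2k)}$. If $c_m$ is the volume of the unit ball, then
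$$|A_u|=c_m\int_0^\infty\left[(e^{-\tau}+h)^{m/2}-(e^{-\tau}-h)_+^{m/2}\right]\tau^{-3/2}\,dr.$$

The range $e^{-\tau}\le\eta$ contributes $O(\eta^{m/2})$. This is negligible in (2) below, since $\eta e^{\tau_u}$ is a positive power of $u$. Elsewhere the bracket is $\lesssim\eta e^{-(m/2-1)\tau}$, and for fixed $r$ it is asymptotic to $mhe^{-(m/2-1)\tau}$. Dominated convergence gives
$$|A_u|\sim C(\gamma)\,\tau_u^{-3/2}\,u^{1/(2k)}e^{-(m/2-1)\tau_u},\tag{2}$$
where $C(\gamma)=mc_m\int_0^\infty(1-e^{-\gamma r})^{1/(2k)}e^{-(m/2-1)r}dr$. Thus $g$ has shape
$$\lambda=\frac1{2k}+\frac{m-2}{2\gamma}.$$
As $\gamma$ varies, $\lambda$ runs through the interval $(1/(2k),\,m/(4k))$.

**EXAMPLE 2** Suppose that $|A_u|$ is regularly varying with index $\lambda\ge0$. For $g(x)+|y|^2$ with $y\in\mathbb R^l$, the sublevel volume is
$$u^{l/2}\int_{|y|\le1}|A_{u(1-|y|^2)}|\,dy.$$
By bounded convergence it is regularly varying with index $\lambda+l/2$. We can now realize all of $I_d$.

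For $d=4$, Example 1 with $m=3$ gives the intervals $(1/(2k),3/(4k))$. Their union is $I_4\setminus\{1/4\}$. The function $|x|^{16}$ on $\mathbb R^4$ has shape $1/4$.

For $d\ge5$, take $0\le l\le d-5$ and $m=d-1-l\ge4$. The intervals $(1/(2k),1/k)$ cover $(0,1)\setminus\{1/2\}$. Adding $l$ squares, we obtain all of $(0,(d-3)/2)$ except possibly multiples of $1/2$. The choice $l=d-4$, $m=3$, $k=1$ gives $((d-3)/2,\,d/2-5/4)$. Finally, for $1\le l<d$, the function $\exp(-|x|^{-2})+|y|^2$ on $\mathbb R^{d-l}\times\mathbb R^l$ has shape $l/2$.

### 2.2. One Function with Many Limit Laws

**EXAMPLE 3** In (1) take $m=3$ and $k=1$, and replace $\gamma$ by
$$\gamma(\tau)=4+\sin\log\log(e+\tau).$$
The function remains smooth. Since $\tau\gamma'(\tau)\to0$, the equation $\tau\gamma(\tau)=\log(1/u)$ has a unique solution $\tau_u$ for small $u$. With $\gamma_u=\gamma(\tau_u)$ we have, for bounded $r$,
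$$(\tau_u+r)\gamma(\tau_u+r)=\log(1/u)+\gamma_ur+o(1).$$
So (2) holds with $C(\gamma_u)$, and $\tau_{ux}=\tau_u-\gamma_u^{-1}\log x+o(1)$ for fixed $x>0$. Therefore
$$|A_{ux}|/|A_u|=x^{1/2+1/(2\gamma_u)}+o(1).$$

Choose $u_n$ with $nP\{X_1\in A_{u_n}\}=1$. Then $\tau_{u_n}\asymp\log n$, so every point of $[3,5]$ is a limit point of $\gamma_{u_n}$. For this one function of four variables, every Weibull law with shape in $[3/5,2/3]$ is a subsequential limit of $Y_n/u_n$.

## 3. Analytical Results

We first work at one minimum point. Let $g\ge0$ be smooth with $g(0)=0$. Its *index* is
$$\lambda(g)=\sup\{\lambda\ge0:\ |g|^{-\lambda}\text{ is integrable near }0\}.$$
By Markov's inequality and summation over dyadic levels, this is also the supremum of those $\lambda$ for which $|\{x\in U:g(x)\le u\}|=O(u^\lambda)$ for some neighborhood $U$ of $0$.

Let $\operatorname{ord}$ denote the order of vanishing at $0$. The *formal index* is
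$$\hat\lambda(g)=\inf_\pi\frac{d+\operatorname{ord}\det D\pi}{\operatorname{ord}(g\circ\pi)}.\tag{3}$$
Here $\pi$ runs over the polynomial maps of $\mathbb R^d$ with $\pi(0)=0$ and $\det D\pi\not\equiv0$, and a quotient with infinite denominator is $0$. By truncation we may equally allow formal maps. The formal index depends only on the Taylor series of $g$. For analytic functions, related extremal formulas are given by Collins *et al.* (2013).

For analytic $g\not\equiv0$, resolution of singularities (Hironaka, 1964) provides finitely many charts $\pi$ with $\pi(0)=0$ and
$$g\circ\pi=\text{unit}\cdot\prod y_i^{a_i},\qquad \det D\pi=\text{unit}\cdot\prod y_i^{b_i}.\tag{4}$$
The index is the smallest of the numbers $(b_i+1)/a_i$, and $|g|^{-\lambda}$ is integrable near $0$ exactly when $\lambda<\lambda(g)$.

**LEMMA 1** *Let $g\ge0$ be smooth with $g(0)=0$.*

*(a) If $\lambda>\hat\lambda(g)$, then $|\{x\in U:g(x)\le u\}|\gtrsim u^\lambda$ as $u\to0$, for every neighborhood $U$ of $0$. In particular $\lambda(g)\le\hat\lambda(g)$.*

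*(b) If $h\ge g$ is analytic and $h(0)=0$, then $\hat\lambda(g)\le\hat\lambda(h)=\lambda(h)$.*

*(c) The number $\hat\lambda(g)$ is rational.*

*Proof:* (a) Choose $\pi$ and an integer $n\le\operatorname{ord}(g\circ\pi)$ with $d+\operatorname{ord}\det D\pi\le\lambda n$. By Bézout's theorem, the number of regular preimages of a point under $\pi$ is bounded. Hence the image of the ball of radius $r$ has volume $\gtrsim r^{\lambda n}$. On this image $g\lesssim r^n$.

(b) We have $\operatorname{ord}(g\circ\pi)\ge\operatorname{ord}(h\circ\pi)$ for all $\pi$, which gives the inequality. In any chart of the form (4), replace one variable $y_i$ by $y_i^n$. As $n\to\infty$, the quotient in (3) tends to $(b_i+1)/a_i$. Applied to $h$, this gives $\hat\lambda(h)\le\lambda(h)$, and (a) gives the converse.

(c) We identify $g$ with its Taylor series. If it is zero, then $\hat\lambda(g)=0$. Otherwise there is a finite sequence of blow-ups $Y\to\operatorname{Spec}\mathbb R[[x]]$ along regular centers after which $g$ and the exceptional divisors have simple normal crossings (Hironaka, 1964; Temkin, 2018). The Jacobian of each blow-up is, up to a unit, a power of the equation of its exceptional divisor. Thus each real point of the closed fiber gives a formal chart (4), and only finitely many pairs $(a_i,b_i)$ occur.

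Let $\mu$ be the smallest $(b_i+1)/a_i$ in these charts. As in (b), $\hat\lambda(g)\le\mu$. We show that every quotient in (3) is at least $\mu$.

Fix $\pi$. Substitution of $\pi$ is injective on $\mathbb R[[x]]$, because by the chain rule its kernel is closed under differentiation. The scheme $Y$ is the blow-up of an ideal with nonzero generators $f_1,\dots,f_s$. Choose $e\in\mathbb R^d$, with $e_1\ne0$, at which the leading forms of $g\circ\pi$, $\det D\pi$ and all $f_i\circ\pi$ are nonzero. Put
$$\sigma(y)=y_1\big(e+(0,y_2,\dots,y_d)\big).$$
Under $\sigma$, each of these series becomes a unit times $y_1$ raised to its order.

The ideal therefore becomes principal, and $\pi\circ\sigma$ lifts to $Y$. This means that $\pi\circ\sigma=\pi'\circ\zeta$ for one of the charts $\pi'$ and a formal map $\zeta$. Let $v$ denote the order in $y_1$. Each term of $\det D\zeta$ contains exactly one derivative in $y_1$, so $v(\det D\zeta)\ge\sum v(\zeta_i)-1$. Since $\det D\sigma=e_1y_1^{d-1}$, we get
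$$d+\operatorname{ord}\det D\pi=1+v(\det D(\pi\circ\sigma))\ge\sum(b_i+1)v(\zeta_i)\ge\mu\sum a_iv(\zeta_i)=\mu\operatorname{ord}(g\circ\pi).\qquad\blacksquare$$

To bound $\lambda(g)$ from below we study the sections of $g$. Let $\mathcal P_{m,D}$ be the set of nonnegative polynomials on $\mathbb R^m$ of degree at most $D$. We call $\lambda>0$ *stable in dimension $m$* if the following holds for all $D$ and all $Q_0\in\mathcal P_{m,D}$: each point near which $Q_0^{-\lambda}$ is integrable has a neighborhood $U$ such that $\int_UQ^{-\lambda}$ is bounded for $Q\in\mathcal P_{m,D}$ near $Q_0$.

We use the following theorem of Karpushkin (1986), see also Phong *et al.* (1999).

**(K)** Let $F(x,s)$ be real analytic near the origin of $\mathbb R^m\times\mathbb R^k$, with $m\le2$. If $|F(\cdot,0)|^{-\lambda}$ is integrable near $0$, then for some neighborhood $U$ of $0$ the integral $\int_U|F(x,s)|^{-\lambda}dx$ is bounded for small $s$.

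**THEOREM 1** *The exponent $\lambda>0$ is stable in dimension $m$ in each of the following cases:*

*(a) $m\le2$;*

*(b) $m\ge3$ and $\lambda\ge m/2-3/4$;*

*(c) $m=3$ and $3/8<\lambda<1/2$.*

*Proof:* Case (a) is contained in (K), and (c) is proved in Section 4.

For (b), suppose that $Q_0(0)=0$ and $\lambda(Q_0)>\lambda$. Let $k$ be the corank of the Hessian. By the splitting lemma, in suitable coordinates $Q_0$ is a sum of $m-k$ squares and a nonnegative function of $k$ other variables. The latter has order at least three, hence at least four. So $\lambda(Q_0)\le m/2-k/4$, which forces $k\le2$.

The Morse lemma with parameters now gives coordinates, depending analytically on $Q$, in which $Q=|y|^2+h(v,Q)$ with $y\in\mathbb R^{m-2}$ and $v\in\mathbb R^2$. Here $h$ is analytic, and $h\ge0$ when $Q\ge0$. Since $\lambda>(m-2)/2$, the local integral of $Q^{-\lambda}$ over $y$ is comparable to $h^{(m-2)/2-\lambda}$. We apply (K) to $h$. ∎

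The next two lemmas use standard facts on semialgebraic sets (Bochnak *et al.*, 1998). The first replaces volumes by semialgebraic functions.

**LEMMA 2** *For a semialgebraic family of sets $S_s\subset[-2,2]^m$ there is a semialgebraic function $W(s)\ge0$ such that*
$$W(s)\le|S_s|\le C_\theta W(s)^\theta\qquad\text{for every }\theta\in(0,1).$$

*Proof:* For bounded $f\ge0$ on $[-2,2]$ put $Tf=\sup_{h>0}h\,|\{f>h\}|$. Then $Tf\le\int f$, and
$$\int f^\theta\le\theta\int_0^\infty h^{\theta-1}\min(4,Tf/h)\,dh=C_\theta(Tf)^\theta.$$
The length of a semialgebraic subset of the line depends semialgebraically on parameters, so $T$ preserves semialgebraic functions. We obtain $W$ by applying $T$ to the indicator of $S_s$ in each variable in turn. ∎

Given a positive sequence $t_j\to0$, call a sequence *negligible* if it is $O(t_j^M)$ for every $M$. For stable exponents, a large sublevel set at a negligible level forces large sublevel sets at all levels $t_j^M$.

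**LEMMA 3** *Let $0<\lambda<\mu<\mu'$, where $\mu,\mu'$ are rational and $\mu$ is stable in dimension $m$. Let $Q_j$ be a bounded sequence in $\mathcal P_{m,D}$, and let $u_j>0$ be negligible. Assume that*
$$|\{z\in[-1,1]^m:Q_j(z)\le u_j\}|\gtrsim u_j^\lambda.$$
*Then there are a subsequence and a constant $K$ such that, for every $M>0$ and all sufficiently large $j$ in the subsequence,*
$$|\{z\in[-2,2]^m:Q_j(z)\le2t_j^M\}|\ge t_j^{K+\mu'M}.$$

*Proof:* Let $\Phi$ be a semialgebraic function from a compact semialgebraic set to $[0,\infty]$. Let $Z$ be the closed semialgebraic set of points near which $\Phi$ is unbounded. Then, for some $N>0$,
$$\Phi\lesssim\operatorname{dist}(\cdot,Z)^{-N},\tag{5}$$
where the distance to the empty set is $1$. Indeed, the supremum of $\Phi$ on $\{\operatorname{dist}(\cdot,Z)\ge t\}$ is finite and semialgebraic in $t>0$. If $\Phi$ is finite, then $Z$ consists of points of discontinuity, so it has smaller dimension than the domain.

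Let $\mathcal K\subset\mathcal P_{m,D}$ be a compact semialgebraic set containing all $Q_j$. For $i=1,2$ let $W_i(Q,u)$ be the function of Lemma 2 for the sets $\{z\in[-i,i]^m:Q(z)\le u\}$. On $\mathcal K$ put
$$\Phi(Q)=\sup_{0<u\le1}u^{-\mu}W_1(Q,u),\qquad\Psi(Q)=\inf_{0<u\le1}u^{-\mu'}W_2(Q,u).$$
Let $Z_0$ be the set of points near which $\Phi$ is unbounded. By assumption and Lemma 2, $\Phi(Q_j)\gtrsim u_j^{-\delta}$ for some $\delta>0$. By (5), $\operatorname{dist}(Q_j,Z_0)$ is negligible.

If $Q^{-\mu}$ is integrable near every point of $[-1,1]^m$, then stability and Markov's inequality show that $Q\notin Z_0$. Thus each $Q\in Z_0$ has index at most $\mu$ at some point of this cube. By Lemmas 1 and 2, $\Psi>0$ on $Z_0$.

Define $Z_{i+1}$ as the set of points of $Z_i$ near which the restriction of $1/\Psi$ to $Z_i$ is unbounded. The dimensions decrease, so eventually $Z_i$ is empty. Take the largest $i$ for which $\operatorname{dist}(Q_j,Z_i)$ is negligible along a subsequence, and pass to that subsequence. By maximality, $\operatorname{dist}(Q_j,Z_{i+1})\ge t_j^{N'}$ for some $N'$ and all large $j$.

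Let $Q_j'\in Z_i$ be nearest to $Q_j$. Applying (5) to $1/\Psi$ on $Z_i$ gives $\Psi(Q_j')\ge t_j^K$ for some $K$ and all large $j$. For each $M$ we eventually have $|Q_j-Q_j'|\le t_j^M$ on $[-2,2]^m$. The statement follows from the definition of $\Psi$ with $u=t_j^M$. ∎

We can now prove the lower bound. It says that flat terms cannot move the index across any exponent outside $I_d$.

**THEOREM 2** *Let $g\ge0$ be smooth on $\mathbb R^d$ with $g(0)=0$. Then the open interval $(\lambda(g),\hat\lambda(g))$ is contained in $I_d$. In particular $\lambda(g)=\hat\lambda(g)$ if $d\le3$, or if $\hat\lambda(g)>d/2-5/4$, or if $d=4$ and $3/8<\hat\lambda(g)\le1/2$.*

*Proof:* For $d=1$ both indices equal $1/\operatorname{ord}g$. Let $m=d-1\ge1$ and suppose that the statement fails. By Theorem 1, the interval contains a rational $\mu$ which is stable in dimension $m$. Choose
$$\lambda(g)<\lambda_0<\lambda_1<\mu<\mu'<\hat\lambda(g)$$
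with $\mu'$ rational, and an even $D$ with $\lambda_0+d/D<\lambda_1$.

For every even $M$, Taylor's formula gives a polynomial $h_M$ such that
$$g+|x|^M\le h_M\le g+C_M|x|^M\qquad\text{on }[-1,1]^d.$$
We consider $h_M$ only on this cube, where the origin is its only zero. By Lemma 1(b),
$$\hat\lambda(g)\le\lambda(h_M).\tag{6}$$

Since $\lambda_0>\lambda(g)$, there are $u_j\to0$ such that $\{|x|\le1/j:\ g(x)\le u_j\}$ has volume at least $u_j^{\lambda_0}$. Cut this set by a grid of mesh $u_j^{1/D}$. For large $j$, one piece $S_j$ has volume at least $u_j^{\lambda_1}$. Pick $x_j\in S_j$.

Suppose that $|x_j|\le u_j^\varepsilon$ for some $\varepsilon>0$ and infinitely many $j$. For $M\ge\max(D,1/\varepsilon)$ we then have $h_M\lesssim u_j$ on these $S_j$. Hence $\lambda(h_M)\le\lambda_1$, contradicting (6). Therefore $u_j=O(|x_j|^M)$ for every $M$.

Write $x=(t,y)\in\mathbb R\times\mathbb R^m$. After passing to a subsequence and permuting and reflecting coordinates, we have $t\asymp|x_j|$ on $S_j$. By Fubini's theorem, some section $S_j\cap\{t=t_j\}$ has $m$-dimensional volume at least $u_j^{\lambda_1}$. Let $(t_j,y_j)$ be a point of it.

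Let $Q_j$ be the Taylor polynomial of degree $D-1$ of $z\mapsto g(t_j,y_j+z)$, plus $L|z|^D$. For a large constant $L$, the $Q_j$ form a bounded sequence in $\mathcal P_{m,D}$, and
$$g(t_j,y_j+z)+|z|^D\le Q_j(z)\le g(t_j,y_j+z)+2L|z|^D\qquad\text{on }[-2,2]^m.$$
On the chosen section $Q_j\lesssim u_j$. So Lemma 3 applies with $\lambda_1$ and a constant multiple of $u_j$, and it gives a constant $K$.

Fix an even $M\ge D$. If $z\in[-2,2]^m$ and $Q_j(z)\le2t_j^M$, then $g(t_j,y_j+z)\le2t_j^M$ and $|z|\le2t_j$. Hence $h_M(t_j,y_j+z)\le Ct_j^M$, with $C$ independent of $j$. Thus the semialgebraic sets
$$B_t=\{y\in[-1,1]^m:h_M(t,y)\le Ct^M\}$$
satisfy $|B_{t_j}|\ge t_j^{K+\mu'M}$ along a sequence tending to $0$.

The function $W(t)$ of Lemma 2 for this family is semialgebraic, so $W(t)\sim ct^q$ for some $c>0$ and $q$. Letting $\theta\to1$ in that lemma shows that $q\le K+\mu'M$. Therefore $|B_t|\gtrsim t^{K+\mu'M}$ for *all* small $t>0$. Integration over $0<t<r$ gives
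$$|\{h_M\le Cr^M\}|\gtrsim r^{K+1+\mu'M}.$$
So $\lambda(h_M)\le\mu'+(K+1)/M$. Since $K$ does not depend on $M$, this contradicts (6) for large $M$. ∎

**THEOREM 3** *Consider random search in dimension $d$ under assumption (A).*

*(a) Every $\lambda\in I_d$ is the shape of an objective function with a unique minimum point.*

*(b) If an objective function has a shape $\lambda\notin I_d$, then $\lambda$ is rational. If $\lambda$ is not in the closure of $I_d$, it equals the formal index of $g-g_{\min}$ at one of the minimum points.*

*Proof:* Part (a) is Example 2. In (b), regular variation gives $\log|A_u|/\log u\to\lambda$. Hence the index of $g-g_{\min}$ is at least $\lambda$ at every minimum point.

The index is lower semicontinuous as a function of the point, so it attains its smallest value on the compact set of minimum points. If this value exceeded $\lambda$, a finite covering would give $|A_u|=O(u^{\lambda+\varepsilon})$ for some $\varepsilon>0$, which is false. So the index equals $\lambda$ at some minimum point.

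Let $\hat\lambda$ be the formal index at that point. If $\lambda=\hat\lambda$, then $\lambda$ is rational by Lemma 1(c). If $\lambda<\hat\lambda$, then $\lambda$ is a boundary point of $I_d$ by Theorem 2, and these points are rational. ∎

**EXAMPLE 4** Assume (A), and let $g(x,t)$, with $x\in\mathbb R^3$ and $t\in\mathbb R$, have its unique minimum at the origin. If its Taylor series is $|x|^4$ or $|x|^8$, then Example 1 allows an interval of shapes. If its Taylor series is $|x|^6$, then $\hat\lambda(g)=1/2$. Lemma 1(a) and Theorem 2 give $|A_u|=u^{1/2+o(1)}$. Whatever the flat terms are, $\log Y_n/\log n\to-2$ in probability, and the only possible shape is $1/2$.

## 4. Stability in Three Variables

It remains to prove Theorem 1(c). Nonnegativity cannot be omitted there: $(|x|^2-s)^3$ has index $1/2$ at the origin for $s=0$, but index $1/3$ on the sphere $|x|^2=s$ for $s>0$.

We compare real and complex integrals. The *complex index* $c(F)$ of an analytic germ is the supremum of those $\lambda$ for which $|F|^{-2\lambda}$ is integrable in a complex neighborhood of $0$. Resolution of singularities shows that $c(F)\le\lambda(F)$. We use three known results.

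**(C1)** If $F(x,s)$ is holomorphic near the origin of $\mathbb C^m\times\mathbb C$, then $c(F)\ge c(F(\cdot,0))$ (Phong and Sturm, 2000; Demailly and Kollár, 2001).

**(C2)** Let $G\not\equiv0$ be a real analytic germ in two variables, of order at least two. In suitable real analytic coordinates, $\lambda(G)=\inf_w(w_1+w_2)/\operatorname{ord}_wG$, where $\operatorname{ord}_w$ is the order for positive weights $w$ (Varchenko, 1976; Phong *et al.*, 1999).

**(C3)** Let $\sigma$ be a composition of blow-ups along smooth centers over a neighborhood of $0\in\mathbb C^n$. Let $G\not\equiv0$ be holomorphic and let $\mu>0$ be rational. The points of $\sigma^{-1}(0)$ near which $|G\circ\sigma|^{-2\mu}|\det D\sigma|^2$ is not integrable form a connected, possibly empty, closed analytic set. This is the connectedness theorem of Kollár and Shokurov (Kollár, 1997, Theorem 7.4), applied on a log resolution dominating $\sigma$.

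**LEMMA 4** *If $Q_0\in\mathcal P_{m,D}$ and $c(Q_0)>\lambda$, then for some neighborhood $U$ of $0$ the integral $\int_UQ^{-\lambda}$ is bounded for $Q\in\mathcal P_{m,D}$ near $Q_0$.*

*Proof:* Choose a rational $\mu>\lambda$ and a closed cube $U$ about $0$ at all of whose points the complex index of $Q_0$ exceeds $\mu$. Define $\Phi$ as in the proof of Lemma 3, using the cube $U$. By Lemma 2 it suffices to show that $\Phi$ is bounded near $Q_0$.

Otherwise the curve selection lemma gives an analytic curve $Q_s$ starting at $Q_0$ with $\Phi(Q_s)\gtrsim1/s$ for small $s>0$. Since $\int_UQ_s^{-\mu}\ge\Phi(Q_s)$, the function $Q_s(x)^{-\mu}$ is not integrable on $U\times(0,\varepsilon)$ for any $\varepsilon>0$. But by (C1), the complex index of $(x,s)\mapsto Q_s(x)$ exceeds $\mu$ at every point of $U\times\{0\}$. So does its real index, which is a contradiction. ∎

The main step is to describe the zeros to which Lemma 4 does not apply.

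**LEMMA 5** *Let $F\ge0$ be a real analytic germ at $0\in\mathbb R^3$. Assume that $c(F)\le\lambda<\lambda(F)$ and $3/8<\lambda<1/2$. Then the leading form of $F$ is the cube of a nonnegative quadratic form. Either this form has rank three, or it has rank two and $\lambda<5/12$.*

*Proof:* Increasing $\lambda$ slightly, we may assume that it is rational and that $c(F)<\lambda$. Put
$$\beta=3\lambda-1\in(1/8,1/2).$$
The order $N$ of $F$ is even and $\lambda(F)\le3/N$, so $N\le6$. By Weierstrass preparation and a change of coordinates we may assume that
$$F=z^N+a_2(x,y)z^{N-2}+\dots+a_N(x,y),\qquad\operatorname{ord}a_k\ge k.$$
The function $I(x,y)=\int_{-2}^2F^{-\lambda}dz$ is integrable near $0\in\mathbb R^2$.

By a *real modification* $\sigma$ we mean a nonempty finite sequence of blow-ups of $\mathbb C^2$ at real points over the origin. The fiber $E=\sigma^{-1}(0)$ is a union of projective lines, each with real points, which meet only at real points. Any finite set of nonzero real analytic germs can be made monomial, up to units, together with $\det D\sigma$, at every real point of $E$. To see this, perform embedded resolution of plane curves and omit the nonreal centers. A nonempty connected analytic subset of $E$ which is invariant under conjugation is either one real point or a union of components. In both cases it contains a real point.

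*Step 1: a divergent real integral.* Let $z_1,\dots,z_N$ be the roots of $F(x,y,\cdot)$. As in the root cluster estimates of Phong *et al.* (1999), put
$$H(x,y)=\max_i\sup_{0<r\le1}H_i(r),\qquad H_i(r)=r\prod_{j=1}^N(r+|z_i-z_j|)^{-\lambda}.$$
If $z_i$ is the root nearest to $z$, then $|z-z_j|\asymp|z-z_i|+|z_i-z_j|$. Between consecutive distances $|z_i-z_j|$, the function $H_i$ is comparable to a multiple of $r^{1-k\lambda}$ for an integer $k$, and $k\lambda\ne1$. Polar coordinates about each root therefore give, for small complex $(x,y)$,
$$\int_{z\in\mathbb C,\ |z|<1/2}|F|^{-2\lambda}\lesssim H^2.$$

Choose a real modification which makes the discriminant of the square-free part of $F$ monomial at the real points of $E$. Apply (C3) to $\sigma\times\mathrm{id}$ and $F$. Since $c(F)<\lambda$, the resulting set is nonempty, so it contains a real point. Near the corresponding point of $E$, the function $|\det D\sigma|^2H^2$ is not integrable over the complex variables.

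Let $(s,t)$ be the real local coordinates there. By the Abhyankar–Jung theorem, the roots are convergent series in fractional powers of $s$ and $t$. Their nonzero differences divide the discriminant, so each is comparable in modulus to some $|s|^a|t|^{a'}$. Hence $|st\det D\sigma|H$ is uniformly comparable to a number $h_{kl}\in[0,\infty]$ on each dyadic set $|s|\asymp2^{-k}$, $|t|\asymp2^{-l}$. Divergence of the complex integral means $\sum h_{kl}^2=\infty$. Then also $\sum h_{kl}=\infty$. Thus $H$ is not integrable in any real neighborhood of $0$.

*Step 2: two conjugate clusters.* If $N=2$, then $H\le1\lesssim I$, which contradicts Step 1. So $N\ge4$. Because $2\lambda<1$, we change $H$ only by a bounded factor if we restrict the supremum to those $r$ for which the disc $|z-z_i|\le r$ contains at least three roots.

Fix such $i$ and $r$, a small constant $\varepsilon>0$, and put $R=|\operatorname{Im}z_i|$. If $R\le r/\varepsilon$, integration over the real interval $|z-\operatorname{Re}z_i|\le r$ gives $H_i(r)\lesssim I$. Otherwise the disc and its conjugate are disjoint, so $N=6$. By Step 1 this second case does occur.

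Put $p=a_2/3$ and $q=z^2+p$. Division by $q$ gives
$$F=q^3+(e_3z+e_4)q+e_5z+e_6$$
with real analytic coefficients $e_k(x,y)$. Define $b\ge0$ by
$$b^{24}=(e_3^2p)^6+e_4^{12}+(e_5^2p)^4+e_6^8.$$

Consider the case $r<\varepsilon R$. The roots sum to zero, so three of them are within $2r$ of $iR$ and three are within $2r$ of $-iR$. Since $p=-\sum z_j^2/6$, we have $p>0$ and $\sqrt p=R+O(r)$. At $z=\pm i\sqrt p$ it follows that
$$e_5z+e_6=F=O(r^3R^3),\qquad 2z(e_3z+e_4)+e_5=\partial_zF=O(r^2R^3).$$
Hence $b\lesssim rR$. In particular $b\le p$ if $\varepsilon$ is small, and
$$H_i(r)\lesssim r^{1-3\lambda}R^{-3\lambda}=R^{-1}(rR)^{-\beta}\lesssim p^{-1/2}b^{-\beta}.$$

With $\Omega=\{p>0,\ b\le p\}$, we obtain three properties in every small real neighborhood of $0$:
$$\int_\Omega p^{-1/2}b^{-\beta}=\infty,\tag{7}$$
$$\int(|p|+b)^{-\beta-1/2}<\infty,\tag{8}$$
$$p\ge-2b.\tag{9}$$
Property (7) follows from Step 1 and the bounds just proved. For (8), note that if $z^2\le|p|+b$, then
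$$F(z)\le F(z)+F(-z)=2(q^3+e_4q+e_6)\lesssim(|p|+b)^3.$$
So $I\gtrsim(|p|+b)^{1/2-3\lambda}$. Property (9) follows from $0\le F(x,y,0)\le p^3+b^2|p|+b^3$.

By (7), $p\not\equiv0$. If $b\equiv0$, then all $e_k$ vanish, and we replace $b$ by a high power of $x^2+y^2$. This preserves (7)–(9). Thus we may assume $b\not\equiv0$.

*Step 3: choice of coordinates.* Steps 1 and 2 also apply to a slightly smaller $\lambda$, so (7) holds with some $\beta_1<\beta$. Choose $\theta<1$ with $\theta\beta-\beta_1\ge(1-\theta)/2$. On $\Omega$, near the origin, we have $(p^{1/2}b^\beta)^\theta\le p^{1/2}b^{\beta_1}$. Therefore $(|p|^{1/2}b^\beta)^{-\theta}$ is not integrable.

For $\kappa\ge1$, let $\nu_p(\kappa)$ be the order of $p$ for the weights $(1,\kappa)$. Let $\nu_b(\kappa)$ be that of $b^{24}$, divided by $24$. Put
$$\psi(\kappa)=1+\kappa-\tfrac12\nu_p(\kappa)-\beta\nu_b(\kappa).$$
Apply (C2) to a power of $|p|^{1/2}b^\beta$ which is analytic. We find coordinates $(x,y)$ and a rational $\kappa_1\ge1$ with $\psi(\kappa_1)<0$. We claim that
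$$\nu_b(\kappa_1)>\nu_p(\kappa_1).\tag{10}$$

Take a real modification which contains the divisor of the weights $(1,\kappa_1)$ and makes $p$, $b^{24}$ and $p^{24}+b^{24}$ monomial at the real points of $E$. At each such point, one of $p^{24}$ and $b^{24}$ divides the other. Call a coordinate axis $\Gamma$ through the point *bad* if
$$1+\operatorname{ord}_\Gamma\det D\sigma\le\tfrac12\operatorname{ord}_\Gamma p+\beta\operatorname{ord}_\Gamma b.$$
By (8), $\operatorname{ord}_\Gamma b-\operatorname{ord}_\Gamma p$ is nonzero on every bad axis. By divisibility, it has the same sign on two bad axes through one point.

Now apply (C3) to the density $|p|^{-1}|b^{24}|^{-\beta/12}$. The real points of the resulting set are exactly the real points of $E$ through which a bad axis passes. The set is one point, or a connected union of components meeting at real points. Hence the sign is the same on all bad axes.

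After pulling back, the integral (7) diverges near some real point of $E$. There $b^{24}$ cannot divide $p^{24}$, for then $b\asymp p$ on $\Omega$, contrary to (8). So $p^{24}$ divides $b^{24}$, and divergence makes one of the two axes bad. The common sign is therefore positive. The divisor of the weights $(1,\kappa_1)$ is bad because $\psi(\kappa_1)<0$. This proves (10).

*Step 4: the Newton polygon.* The functions $\nu_p$ and $\nu_b$ are continuous and nondecreasing, while $\nu_p(\kappa)/\kappa$ and $\nu_b(\kappa)/\kappa$ are nonincreasing. Testing (8) on the boxes $r/2\le x\le r$, $|y|\le r^\kappa$, gives
$$(\beta+\tfrac12)\min\{\nu_p(\kappa),\nu_b(\kappa)\}<1+\kappa.\tag{11}$$
If $\nu_b(\kappa)>\nu_p(\kappa)$, the weighted leading form of $p$ is nonnegative by (9). Its extreme monomials then have even exponents. Since $\operatorname{ord}p\ge2$ and $\beta+1/2>5/8$, inequality (11) leaves only two possibilities:
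$$\nu_b(\kappa)>\nu_p(\kappa)\ \Longrightarrow\ \nu_p(\kappa)\text{ is attained by }y^2\text{ or by an even power of }x.\tag{12}$$

We show that $\nu_b>\nu_p$ on all of $[1,\kappa_1]$. Otherwise let $\kappa_0\in[1,\kappa_1)$ be the last point of equality. If $\nu_p(\kappa)$ were attained by $y^2$ for some $\kappa\in(\kappa_0,\kappa_1]$, we would have
$$\nu_b(\kappa_0)/\kappa_0\ge\nu_b(\kappa)/\kappa>2\ge\nu_p(\kappa_0)/\kappa_0,$$
which is false. So by (12), $\nu_p$ is constant on $[\kappa_0,\kappa_1]$. By (11), $\psi(\kappa_0)>0>\psi(\kappa_1)$, and therefore
$$\frac1\beta<\frac{\nu_b(\kappa_1)-\nu_b(\kappa_0)}{\kappa_1-\kappa_0}\le\frac{\nu_b(\kappa_0)}{\kappa_0}.$$
Now (11) gives $1+\kappa_0>(1+1/(2\beta))\kappa_0>2\kappa_0$, a contradiction.

At $\kappa=1$ we conclude that $\operatorname{ord}p$ is even and less than $16/5$. So $p$ has a nonnegative quadratic leading form $p_2$, and $\nu_b(1)>2$. The latter implies $\operatorname{ord}e_k>k$ for $k=3,\dots,6$. Hence the leading form of $F$ is $(z^2+p_2)^3$.

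Finally, suppose that $p_2$ has rank one. We may assume that $x^2$ does not occur in $p$. Indeed, if it does, then $\nu_p\equiv2$, and $\psi(\kappa_1)<0$ gives $\nu_b(1)\ge\nu_b(\kappa_1)/\kappa_1>1/\beta$. We can then take $\kappa_1=1$ and change coordinates linearly so that $p_2=y^2$.

Put $\kappa_*=1/(2\beta)>1$. Since $\nu_p(\kappa)\le2\kappa$, the inequality $\psi(\kappa_1)<0$ gives $\nu_b(\kappa_1)>1/\beta$. If $\kappa_*>\kappa_1$, it follows that $\nu_b(\kappa_*)>2\kappa_*\ge\nu_p(\kappa_*)$. If $\kappa_*\le\kappa_1$, we already know that $\nu_b(\kappa_*)>\nu_p(\kappa_*)$. In both cases (11) gives $\nu_p(\kappa_*)<1/\beta=2\kappa_*$. By (12), this order is attained by an even power of $x$ other than $x^2$. So $4<1/\beta$, that is, $\lambda<5/12$. ∎

The remaining zeros are treated directly. Let $m\in\{2,3\}$, and let $G_0\in\mathcal P_{m,D}$ satisfy $G_0(w)=|w|^6+O(|w|^7)$. Since $\Delta^2|w|^6$ is a positive multiple of $|w|^2$, the equation $\nabla\Delta^2G(\xi)=0$ defines a center $\xi=\xi(G)$ near $0$, analytic in $G$ near $G_0$. Define a radius $\rho=\rho(G)\ge0$ by
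$$\rho^{120}=\sum_{|\alpha|\le5}\big(\partial^\alpha G(\xi)\big)^{120/(6-|\alpha|)}.$$
All exponents are even integers, so $\rho^{120}$ is analytic in $G$. Taylor's formula gives constants $K$ and $r_0$ such that, for $G$ near $G_0$ and $|w|\le r_0$,
$$G(\xi+w)\lesssim(|w|+\rho)^6,\qquad\text{and}\qquad G(\xi+w)\ge|w|^6/2\ \text{ if }|w|\ge K\rho.\tag{13}$$

**LEMMA 6** *Let $3/8<\lambda<1/2$, and assume $\lambda<5/12$ if $m=2$. For $G\in\mathcal P_{m,D}$ near $G_0$,*
$$\int_{|w|\le r_0}G(\xi+w)^{-\lambda}dw\lesssim1+\rho^{m-6\lambda}.$$

*Proof:* By (13) we may assume $\rho>0$, and it suffices to bound $\int_{|w|\le K}\tilde G^{-\lambda}$, where $\tilde G(w)=\rho^{-6}G(\xi+\rho w)$. Every sequence $G\to G_0$ has a subsequence along which $\tilde G$ converges to a nonnegative polynomial $S=|w|^6+\text{lower terms}$. The normalization gives $\nabla\Delta^2S(0)=0$ and $S\ne|w|^6$. Hence $S$ is not a translate of $|w|^6$, and its zeros have order two or four.

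At a zero of order two, $S^{-\lambda}$ is integrable by Weierstrass preparation, since $2\lambda<1$. At a zero $w_0$ of order four, write, for unit vectors $\omega$,
$$S(w_0+r\omega)=r^4\big(r^2+S_5(\omega)r+S_4(\omega)\big).$$
The quadratic is nonnegative on $\mathbb R$, so for $r\ge0$ it is at least $(r-\sqrt{S_4(\omega)})^2$. By scaling,
$$\int_0^1S(w_0+r\omega)^{-\lambda}r^{m-1}dr\lesssim1+S_4(\omega)^{m/2-3\lambda}.$$
For $m=3$ this is bounded. For $m=2$ it is integrable over the circle, because $S_4\not\equiv0$ has zeros of order at most four and $4(3\lambda-1)<1$.

Thus the index of $S$ exceeds $\lambda$ at every zero. For $m=2$, (K) bounds the integrals along the subsequence. For $m=3$, Lemma 5 shows that the complex index also exceeds $\lambda$, since no zero has order six. Then Lemma 4 bounds the integrals. ∎

*Proof of Theorem 1(c):* Let $Q_0\in\mathcal P_{3,D}$ with $Q_0(0)=0$ and $\lambda(Q_0)>\lambda$. If $c(Q_0)>\lambda$, we apply Lemma 4. Otherwise Lemma 5 applies, and we normalize the quadratic form by a linear change of coordinates.

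If its rank is three, Lemma 6 with $m=3$ gives the uniform bound, since $3-6\lambda>0$.

If its rank is two, then $\lambda<5/12$, and $Q_0(x,w)$ has leading form $|w|^6$ with $w\in\mathbb R^2$. Apply Lemma 6 to the sections $G=Q(x,\cdot)$, and write $\rho(x,Q)$ for their radii. Together with the first bound in (13), it shows that for a small neighborhood $U$ of $0\in\mathbb R^2$,
$$\int_UQ(x,w)^{-\lambda}dw\asymp\rho(x,Q)^{2-6\lambda},$$
uniformly for small $x$ and $Q\in\mathcal P_{3,D}$ near $Q_0$. For $Q=Q_0$ this is integrable in $x$ near $0$. Since $\rho^{120}$ is analytic in $(x,Q)$, (K) in one variable gives the uniform bound. ∎
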